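# Tight Generalization Bounds for Learning Convex Sets with Semidefinite Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

How much data does it take to learn a convex set with a short description? For polytopes given by their facets or vertices, the VC dimension is known up to constant factors. This paper answers the question for *semidefinite* descriptions. We prove that the subsets of $\mathbb R^d$ obtained by projecting an $n\times n$ linear matrix inequality have VC dimension $\Theta(n^6+dn^4)$ for all $d\ge2$ and $n\ge1$. In the plane this is $\Theta(n^6)$, although such a description has only $\mathrm O(n^4)$ parameters. For the upper bound, we extend Sakaue and Oki's analysis of parametric linear programs, with a characteristic polynomial in place of their enumeration of bases. For the lower bound, we show that a semidefinite program of size $n$ can carry out $\Omega(n^2)$ *successive* multiplications to any accuracy, and hence read $\Omega(n^2)$ bits from each parameter. We also treat a limited number of projected variables, semidefinite optimization layers, and the semidefinite counterpart of vertex-described polytopes.

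## 1 Introduction

Learning convex sets from labeled points is one of the oldest subjects in learning theory. Intersections of $n$ halfspaces in $\mathbb R^d$ have VC dimension $\Theta(dn\log n)$ for $d\ge4$ [7], which is close to their number of parameters. Sets described through hidden variables took much longer to understand. Long and Warmuth [16] asked about convex hulls of $n$ points in 1990, and Kupavskii [14] gave the first polynomial bound thirty years later. The sharp order, $dn\log\binom nd$, was found only recently [26].

Many current models replace linear inequalities with a linear matrix inequality (LMI). Examples include learned semidefinite regularizers [20], estimators of convex sets and functions [18, 21], and network layers that solve a semidefinite program (SDP) [1, 24]. To our knowledge, the VC dimension of such descriptions with hidden variables has been unknown even up to polynomial factors. For LMIs of size $n$ and $d\le n^2$, elimination theory gives $\tilde{\mathrm O}(n^6)$, whereas the polyhedral lower bounds reach only $\tilde\Omega(n^3)$. The underlying issue is whether an $n\times n$ LMI behaves like $n$ scalar constraints, one per eigenvalue, or like $n^2$, one per entry.

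### 1.1 Our contribution

We show that it behaves like $n^2$ constraints. Our starting point is an idea of Sakaue and Oki [19]: to bound the capacity of a model that solves an optimization problem, study the optimal value as an algebraic function of the learned parameters, without reference to a solver.

**Generalization bound.** Projections of size-$n$ LMIs to $\mathbb R^d$ have VC dimension $\Theta(n^6+dn^4)$ (Corollary 4.7). When only $m\le n^2$ variables are projected out, and $m$ exceeds an absolute constant, the VC dimension lies between
$$
\Omega\big((d+m)\,mn^2\log(2+n/m)\big)\quad\text{and}\quad \mathrm O\big((d+m)\,n^2\min\{n^2,\,m\log n\}\big)
$$
(Theorems 4.3 and 4.6). These bounds match for $m=\Omega(n^2)$ and for $m\le n^{1-\Omega(1)}$, and they always agree within an $\mathrm O(\log n)$ factor. The main new ingredient is Lemma 4.5, which simulates any arithmetic circuit with $r$ multiplications, regardless of its depth, by an SDP of size $\mathrm O(\sqrt r)$.

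**Applications.** An SDP layer of size $n$ with $p\ge2$ learned parameters has worst-case pseudo-dimension $\Theta(pn^2)$, compared with $\mathrm O(pn)$ for a linear program (LP) with $n$ constraints and variables. Linear images in $\mathbb R^d$ of the $n\times n$ positive semidefinite matrices of unit trace have VC dimension $\tilde\Theta(d^2n^2)$ for $d$ between a constant and $n^2$. The latter result answers the semidefinite analogue of Long and Warmuth's question.

### 1.2 Related work

**Capacity of models defined by optimization.** Bounding the VC dimension with Warren's theorem [25] goes back to Goldberg and Jerrum [10]. Sakaue and Oki [19, Lemma 4.3] applied this approach to LP values by enumerating bases and using Cramer's rule. Our upper bound combines their plan with the standard critical-point method [5]. It could also be derived from general block elimination, but we give a short direct proof. Le, Nguyen, and Nguyen [15] prove upper and lower bounds for hyperparameter tuning with general polynomial inner problems, which need not be convex.

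**Algebraic complexity of SDPs.** Fawzi and Safey El Din [9], building on [11, 17], showed that boundaries of convex bodies with size-$n$ semidefinite lifts have degree $2^{\mathrm O(n^2)}$, and that this is attained. Degree counts complex solutions, so it gives no lower bound on the VC dimension. For that, we need real and feasible solutions that follow prescribed patterns.

**Ideas used in the lower bound.** Storing many labels in one real parameter is the bit-extraction technique for neural networks [3, 4, 13]. Tarasov and Vyalyi [23] reduced arithmetic circuit evaluation to SDP, with a matrix whose size grows at least linearly in the number of gates. Our placement of many products in one Gram matrix is inspired by Strassen's degeneration of matrix multiplication to $\Omega(n^2)$ independent products [22]. Our products must also feed into one another, and a convex relaxation must enforce all of them. The exactness of this relaxation is close in spirit to the stability results of [6].

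**Notation.** Let $[r]=\{1,\dots,r\}$, and let $\mathbf e_i$ be the $i$th standard basis vector. We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices and $A\succeq0$ if $A$ is positive semidefinite. Unmarked norms are Euclidean or Frobenius norms. Constants in asymptotic notation are absolute, and a tilde hides logarithmic factors.

## 2 Describing convex sets via projection

A *spectrahedral shadow* of size $n$ with $m$ hidden variables is a set
$$
\Big\{x\in\mathbb R^d\ \Big|\ \exists y\in\mathbb R^m:\ A_0+\sum_{i=1}^d x_iA_i+\sum_{j=1}^m y_jB_j\succeq0\Big\},\qquad A_i,B_j\in\mathbb S^n. \tag{1}
$$
Let $\mathcal S_{d,m,n}$ be the class of these sets, and let $\mathcal S_{d,n}=\bigcup_m\mathcal S_{d,m,n}$. Diagonal matrices give projections of polyhedra with $n$ inequalities.

Padding with zeros shows that the classes grow with $m$ and $n$. Only the span of the $B_j$ matters in (1), so $\mathcal S_{d,n}=\mathcal S_{d,n^2,n}$. We therefore consider $m\le n^2$. The description (1) has $(d+m+1)n(n+1)/2$ real parameters.

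## 3 Learning the description from data

The learner receives i.i.d. labeled points from an unknown distribution on $\mathbb R^d\times\{\pm1\}$. Its goal is to predict labels nearly as well as the best set in $\mathcal S_{d,m,n}$. We make no assumption on the distribution or on the magnitudes of the matrices.

For a class of VC dimension $V$, achieving excess error $\varepsilon$ with probability $1-\delta$ takes
$$
\Theta\Big(\frac{V+\log(1/\delta)}{\varepsilon^2}\Big) \tag{2}
$$
samples [2], for $\varepsilon$ and $\delta$ below absolute constants. If some set in the class has zero error, the denominator becomes $\varepsilon$ [8, 12]. Thus, it remains to determine $V$.

## 4 Generalization bound

We first recall the two complexity measures that we use.

**Definition 4.1.** A class of sets *shatters* $T$ points if it realizes all $2^T$ membership patterns on them. Its *VC dimension*, $\mathrm{VCdim}$, is the largest such $T$. The *pseudo-dimension* of a class of functions $u$ is the VC dimension of the sets $\{(\pi,t)\mid u(\pi)<t\}$.

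### 4.1 Upper bound on $\mathrm{VCdim}(\mathcal S_{d,m,n})$

We seek polynomials in the parameters whose zero sets separate feasible instances from infeasible ones. For an LP, finitely many bases supply these polynomials [19]. An SDP has no such finite list. The following lemma, a form of the critical-point method [5], provides a substitute.

**Lemma 4.2.** *Let $D\ge2$ and $\kappa>0$. Let $F(\theta,v)$ be a polynomial of degree at most $\Delta$ in $\theta\in\mathbb R^p$ and less than $D$ in $v\in\mathbb R^k$, and put $H=F-\kappa\sum_l v_l^D$. There is a polynomial $\chi(\theta,h)$, monic in $h$ and of degree at most $\Delta(k+1)D^{k+1}$ in $\theta$, such that $\chi(\theta,H(\theta,v))=0$ whenever $\nabla_vH(\theta,v)=0$.*

*Proof.* At a critical point we have $v_l^{D-1}=\partial_{v_l}F/(\kappa D)$. The right-hand side has degree at most $D-2$ in $v$. Let $\mu(v)$ be the vector of the $(D-1)^k$ monomials in which every exponent is at most $D-2$.

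Consider an entry of $H\mu(v)$. In each of its monomials that is divisible by some $v_l^{D-1}$, replace one such factor using the above identity, and repeat. Each round lowers the largest $v$-degree of an unreduced monomial and raises the $\theta$-degree by at most $\Delta$. The initial $v$-degree is at most $D+k(D-2)$, so at most $k(D-2)+2$ rounds occur.

Hence $H\mu(v)=M(\theta)\mu(v)$ at every critical point, for a matrix $M(\theta)$ whose entries have degree at most $\Delta(k+1)D$. Since $\mu(v)$ contains the entry $1$, the value of $H$ is an eigenvalue of $M(\theta)$. Take $\chi=\det(hI-M(\theta))$. ∎

We state the upper bound for arbitrary polynomial parametrizations, which will be useful in Section 5. No constraint qualification is needed.

**Theorem 4.3.** *Let $m,\Delta\ge1$. For $i\in[T]$, let $L_i(\theta,y)\in\mathbb S^n$ be affine in $y\in\mathbb R^m$ and polynomial of degree at most $\Delta$ in $\theta\in\mathbb R^p$. If all $2^T$ feasibility patterns of the LMIs $L_i(\theta,\cdot)\succeq0$ occur as $\theta$ varies, then*
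$$
T=\mathrm O\big(p\,(\min\{m+n^2,\ m\log 2n\}+\log\Delta)\big).
$$
*In particular, $\mathrm{VCdim}(\mathcal S_{d,m,n})=\mathrm O((d+m)n^2\min\{n^2,m\log 2n\})$ for $m\le n^2$.*

*Proof.* Fix a parameter $\theta_\sigma$ for each pattern $\sigma$. Choose $R$ so large that every feasible pair $(\sigma,i)$ admits $y$ and $V\in\mathbb R^{n\times n}$ with $L_i(\theta_\sigma,y)=VV^\top$ and $\|(y,V)\|<R$. For $\eta>0$, consider either of two encodings.

- (a) Let $v=(y,V)$, $F_i=\eta(1-\|v\|^2/R^2)-\|L_i-VV^\top\|^2$, and $F_i^+=\max\{F_i,0\}$. Set $D=6$.
- (b) Let $v=y$ and $F_i=(R^2-\|y\|^2)\det(L_i+\eta I)$. Let $F_i^+=F_i$ if $\|y\|<R$ and $L_i+\eta I\succ0$, and let $F_i^+=0$ otherwise. Set $D=2n+2$.

In both cases, $F_i^+$ is continuous and nonnegative, vanishes for $\|v\|\ge R$, and equals $F_i$ wherever it is positive. By compactness of the ball, we can fix $\eta$ so small that $F_i^+(\theta_\sigma,\cdot)$ vanishes identically exactly for the infeasible pairs. Define
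$$
h_i(\theta)=\max_v\Big(F_i^+(\theta,v)-\kappa\sum_lv_l^D\Big).
$$
The maximum is attained in the ball of radius $R$, so $h_i$ is continuous. For small $\kappa>0$, the value $h_i(\theta_\sigma)$ is positive for feasible pairs and zero for infeasible pairs.

Let $\chi_i$ be the polynomial that Lemma 4.2 associates with $F_i$. If $h_i(\theta)>0$, then $F_i^+=F_i$ near a maximizer, and hence $\chi_i(\theta,h_i(\theta))=0$. Pick $t>0$ that is smaller than all positive values $h_i(\theta_\sigma)$ and is not a root of any of the monic polynomials $\chi_i(\theta_\sigma,\cdot)$. The set
$$
\{\theta\in\mathbb R^p\mid \chi_i(\theta,t)\ne0\text{ for all }i\in[T]\}
$$
contains every $\theta_\sigma$, and no function $h_i-t$ vanishes on it. Therefore, the $\theta_\sigma$ lie in distinct connected components of this set.

Warren's theorem [25, Theorem 2] implies that the complement of the zero sets of $T\ge p$ polynomials of degree at most $E$ in $p$ variables has at most $2(4\mathrm eET/p)^p$ components. So either $T<p$ or $2^T\le2(4\mathrm eET/p)^p$, and thus $T=\mathrm O(p\log 2E)$. Lemma 4.2 gives $\log E=\mathrm O(m+n^2+\log\Delta)$ for (a) and $\log E=\mathrm O(m\log 2n+\log\Delta)$ for (b). For the last claim, let $\theta$ consist of all matrix entries in (1). ∎

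### 4.2 Lower bound on $\mathrm{VCdim}(\mathcal S_{d,m,n})$

Theorem 4.3 allows $\mathrm O(n^2)$ bits per parameter. Repeated squaring reads one bit per multiplication, but giving each multiplication its own diagonal block would yield only $\mathrm O(n)$ bits. We instead give each multiplication one *off-diagonal entry*. It is convenient to work with value functions.

**Definition 4.4.** A real-valued function $f$ on a Euclidean space is *$(m,n)$-representable* if $f(x)=\inf\{c(x,z)\mid z\in\mathbb R^m,\ L(x,z)\succeq0\}$ for an affine function $c$ and an affine map $L$ into $\mathbb S^n$.

Such functions are convex and hence continuous. Positive scaling and affine substitution preserve $(m,n)$. When two functions are added, their pairs add.

A *circuit with $r$ multiplications* is a sequence of assignments $y_g=a_gb_g$ for $g\in[r]$, where $a_g$ and $b_g$ are affine functions of the input $x$ and of $y_1,\dots,y_{g-1}$. Let $y^0(x)\in\mathbb R^r$ be the vector it computes. Its outputs are affine functions of $(x,y^0(x))$.

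**Lemma 4.5.** *Fix a circuit with $r$ multiplications, a finite set $X$ of inputs, and $\eta\in(0,1]$. There are an $(\mathrm O(r),\mathrm O(\sqrt r))$-representable function $\varphi(x,y)$ and $\gamma>0$ with the following property. For every $x\in X$, some $y^*$ with $\|y^*-y^0(x)\|_\infty\le\eta$ satisfies*
$$
\varphi(x,y)\ge\varphi(x,y^*)+\gamma\|y-y^*\|_\infty\qquad\text{for all }y\in\mathbb R^r. \tag{3}
$$

*Proof.* We may assume $r=s^2$, since we can append dummy gates and afterwards minimize over their variables. Identify gate $g$ with $(\ell,j)\in[s]^2$ through $g=(\ell-1)s+j$. For a small $\delta\in(0,1)$, define weights by $w_1=1$ and $w_{g+1}=\delta w_g^2$.

**The SDP.** Let $U=U(x,y)$ have rows $1,\dots,s$ and columns $1-s,\dots,2s$. For each gate $g=(\ell,j)$, set
$$
U_{j,\,j-\ell}=w_ga_g,\qquad U_{j,\,j+\ell}=w_gb_g.
$$
All other entries are zero. The matrix $U$ is affine in $(x,y)$. Define
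$$
\varphi(x,y)=\inf\left\{\operatorname{tr}G\ \middle|\ \begin{bmatrix}I&U\\U^\top&G\end{bmatrix}\succeq0,\quad G_{j-\ell,\,j+\ell}=w_g^2y_g\ \text{ for all }g=(\ell,j)\right\}.
$$
Distinct gates prescribe distinct entries above the diagonal of the symmetric matrix $G$. We regard its remaining entries as hidden variables. The LMI is equivalent to $G\succeq U^\top U$, so $\varphi\ge0$, and a large diagonal is always feasible. Thus, $\varphi$ is $(\mathrm O(r),4s)$-representable.

Fix $x\in X$ and write
$$
\Phi_g(y)=w_g^{-2}(U^\top U)_{j-\ell,\,j+\ell},\qquad Q(y)=\|U\|^2,\qquad \|y\|_w=\max_g w_g^2|y_g|.
$$
The trace of a positive semidefinite matrix is at least twice the absolute value of any off-diagonal entry. Applying this to $G-U^\top U$ gives
$$
\varphi(x,y)\ge Q(y)+2\|y-\Phi(y)\|_w. \tag{4}
$$
If $\Phi(y)=y$, then $G=U^\top U$ is feasible, and so $\varphi(x,y)=Q(y)$.

Let $B=\{y\mid\|y-y^0(x)\|_\infty\le2\}$. Consider a product of two of the circuit's affine functions, belonging to gates $h\ge h'$. It does not depend on $y_h,\dots,y_r$. Hence there is $C\ge1$, independent of $\delta$ and of $x\in X$, such that every such product is at most $C$ in absolute value on $B$ and changes by at most $C\max_{f<h}|y_f-y'_f|$ between $y,y'\in B$. An empty maximum is zero.

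**A fixed point near $y^0(x)$.** For $g=(\ell,j)$, we have
$$
w_g^2\Phi_g=\sum_{j'=1}^sU_{j',\,j-\ell}\,U_{j',\,j+\ell}.
$$
The term $j'=j$ equals $w_g^2a_gb_g$. For $j'\ne j$, one of the two columns is at distance $\ell+|j'-j|>\ell$ from $j'$. The entry in that column is zero or belongs to a gate *later* than $g$. The term is therefore at most $Cw_{g+1}=C\delta w_g^2$ in absolute value. It follows that
$$
|\Phi_g-a_gb_g|\le sC\delta\quad\text{on }B. \tag{5}
$$

Put $\rho_g=\eta(2C)^{g-r}$, and let $B'\subseteq B$ be the box given by $|y_g-y^0_g(x)|\le\rho_g$ for all $g$. On $B'$ we have $|a_gb_g-y_g^0(x)|\le C\rho_{g-1}=\rho_g/2$. By (5), $\Phi$ maps $B'$ into itself once $sC\delta\le\rho_1/2$. Brouwer's theorem then gives $y^*\in B'$ with $\Phi(y^*)=y^*$.

**Sharpness.** For $f<h$ we have $w_h\le\delta w_f^2$, and so
$$
w_h\max_{f<h}|y_f-y_f'|\le\delta\|y-y'\|_w.
$$
All weights are at most one. Thus, every product of two entries of $U$ is $C\delta$-Lipschitz on $B$ with respect to $\|\cdot\|_w$. In this norm, $\Phi$ is therefore $sC\delta$-Lipschitz and $Q$ is $2rC\delta$-Lipschitz. If also $\delta\le1/(4rC)$, then (4) gives, for $y\in B$,
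$$
\varphi(x,y)\ge Q(y^*)-\tfrac12\|y-y^*\|_w+\tfrac32\|y-y^*\|_w=\varphi(x,y^*)+\|y-y^*\|_w.
$$
The point $y^*$ is interior to $B$, so convexity of $\varphi(x,\cdot)$ extends this inequality along every ray from $y^*$. This proves (3) with $\gamma=w_r^2$. ∎

Two obstacles remain. First, a query of dimension as low as two must select any one of $\Omega((d+m)n^2)$ parameters. Second, membership reveals only an optimal value, in which the desired bit is masked by much larger terms that depend on the stored labels. We store the parameters in a table that is read by a largest eigenvalue, and we cancel the unwanted terms with a second table. Appendix A gives the details and proves the following theorem.

**Theorem 4.6.** *There is an absolute constant $m_0$ such that, for $d\ge2$ and $m_0\le m\le n^2$,*
$$
\mathrm{VCdim}(\mathcal S_{d,m,n})=\Omega\big((d+m)\,mn^2\log(2+n/m)\big).
$$

**Corollary 4.7.** *For all $d\ge2$ and $n\ge1$, $\ \mathrm{VCdim}(\mathcal S_{d,n})=\Theta(n^6+dn^4)$.*

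*Proof.* Apply Theorems 4.3 and 4.6 with $m=n^2$. If $n^2<m_0$, the required lower bound is $\Omega(d)$, which halfspaces provide. ∎

Together with (2), this determines the sample complexity of learning $\mathcal S_{d,n}$ up to constant factors. The condition $d\ge2$ is necessary, since convex subsets of the line are intervals.

## 5 Applications

We now turn to two more structured models.

### 5.1 Semidefinite optimization layers

In an *SDP layer*, each input $\pi$ specifies an SDP with $m$ variables and an LMI of size $n$. Its data are affine in a learned parameter $\theta\in\mathbb R^p$. The layer outputs the optimal value $u(\theta,\pi)$ of this minimization problem.

**Theorem 5.1.** *Let $p\ge2$ and $m_0\le m\le n^2$. For every SDP layer, the class $\{u(\theta,\cdot)\}_\theta$ has pseudo-dimension $\mathrm O(p\min\{n^2,m\log n\})$. For some layer, it has pseudo-dimension $\Omega(pm\log(2+n/m))$. In particular, the worst case is $\Theta(pn^2)$ for $m=\Theta(n^2)$.*

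*Proof.* Suppose that finitely many parameters $\theta_\sigma$ shatter the pairs $(\pi_i,t_i)$. Choose $t_i'<t_i$ above all values $u(\theta_\sigma,\pi_i)$ that are less than $t_i$. Then $u(\theta_\sigma,\pi_i)<t_i$ holds exactly when the SDP has a feasible point of cost at most $t_i'$. This is an LMI of size $n+1$, so Theorem 4.3 applies.

For the lower bound, take $r$ and $q$ as in (8), and let $g$ and $k$ be given by Lemma A.4. For $(l,j,\nu)\in[\lfloor p/2\rfloor]\times[r]\times[k]$, use the SDP whose value is $g(\theta_{2l-1},\nu\mathbf e_j)-\theta_{2l}$, with threshold $2\nu^2$. By (6), the pair $(\theta_{2l-1},\theta_{2l})$ realizes every pattern on the $rk$ inputs with first index $l$. ∎

### 5.2 Semidefinite analogue of vertex-described polytopes

A polytope with at most $n$ vertices is a linear image of the standard simplex. Replacing the simplex with $\{X\in\mathbb S^n\mid X\succeq0,\ \operatorname{tr}X=1\}$ gives the model of Soh and Chandrasekaran [21]. Let $\mathcal C_{d,n}$ be the class of linear images of this set in $\mathbb R^d$.

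**Theorem 5.2.** *There is an absolute constant $d_0$ such that, for $d_0\le d\le n^2$, the VC dimension of $\mathcal C_{d,n}$ is $\Omega(d^2n^2\log(2+n/d))$ and $\mathrm O(dn^2\min\{n^2,d\log n\})$.*

*Proof.* Write the linear map as $X\mapsto(\langle A_l,X\rangle)_{l\in[d]}$. By strict separation, $x$ is outside the image exactly when $\sum_ly_l(x_lI-A_l)\succeq I$ is feasible in $y\in\mathbb R^d$. Theorem 4.3 gives the upper bound.

For the lower bound, let $m=\lfloor d/100\rfloor$. Theorem 4.6 provides $\Omega(d^2n^2\log(2+n/d))$ points $x_i\in\mathbb R^2$ shattered by shadows $S_\sigma\in\mathcal S_{2,m,\lfloor n/2\rfloor}$. Let $L_\sigma(x,y)\succeq0$ be their LMIs. Let $K_\sigma$ consist of the points $v=(x,y,a,b)\in\mathbb R^{m+4}$ with
$$
L_\sigma(x,y)+aI\succeq0,\qquad a\ge0,\qquad b\ge\|x\|^2,\qquad \|\mathrm{mat}(v)\|_{\mathrm{op}}\le R.
$$
Here, $\mathrm{mat}(v)$ arranges the coordinates of $v$, padded with zeros, in a square matrix of order $\lceil\sqrt{m+4}\rceil$. These constraints form an LMI of size $\lfloor n/2\rfloor+4+2\lceil\sqrt{m+4}\rceil$, which is less than $n$ if $d_0$ is large.

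Choose $a_0$ and then $R$ large. The point $v_0=(0,0,a_0,1)$ is then strictly feasible for every $\sigma$. The affine function $c_i(v)=a+b-2x_i^\top x+\|x_i\|^2$ is at least $a+\|x-x_i\|^2$ on the compact set $K_\sigma$. Its minimum there is zero if $x_i\in S_\sigma$, provided $R$ is large enough, and is positive otherwise. Take $t>0$ below all positive minima. Then $c_i(v_0)>t$, and
$$
x_i\notin S_\sigma\iff\min_{K_\sigma}c_i\ge t\iff\frac{-\nabla c_i}{c_i(v_0)-t}\in(K_\sigma-v_0)^\circ,
$$
where $^\circ$ denotes the polar. Thus, the polars shatter equally many points.

By strict feasibility and a congruence, $K_\sigma-v_0=\{v\mid\sum_lv_lA_l\preceq I\}$ for some matrices $A_l$ of size less than $n$. By the bipolar theorem, its polar is $\{(\langle A_l,X\rangle)_l\mid X\succeq0,\ \operatorname{tr}X\le1\}$. Padding the matrices and the coordinates with zeros makes this a member of $\mathcal C_{d,n}$. ∎

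**Remark 5.3 (Type of observation).** The support function of a set in $\mathcal C_{d,n}$ is $y\mapsto\lambda_{\max}(\sum_ly_lA_l)$. Comparing it with a threshold needs no hidden variable, so these functions have pseudo-dimension $\mathrm O(dn^2\log n)$ by Theorem 4.3. The same sets thus have $\tilde\Omega(d)$ times more capacity under membership labels than under the support-function observations studied in [21].

## 6 Conclusion

We have shown that convex sets with semidefinite descriptions of size $n$ have VC dimension $\Theta(n^6+dn^4)$ in every dimension $d\ge2$. This exceeds the number of parameters by a factor of order $n^2$. The cause is that a single $n\times n$ LMI can enforce order $n^2$ successive multiplications, and the same mechanism determines the worst-case capacity of SDP layers.

## 7 Limitations and discussions

Corollary 4.7 is tight, but our bounds for a prescribed number of hidden variables leave a gap of up to $\mathrm O(\log n)$ when $m$ lies between $n^{1-o(1)}$ and $o(n^2)$. Theorems 5.1 and 5.2 inherit this gap. We do not know which side is correct in that range, and we have not optimized any constants.

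Our lower bounds concern unrestricted real parameters. Some high precision is unavoidable, since $p$ parameters of $b$ bits each give VC dimension at most $pb$. However, the weights in Lemma 4.5 decrease doubly exponentially, which is far more than this counting argument demands. Whether the order $n^6$ is attained with coefficients of polynomial bit length remains open. Finally, our results are statistical and do not provide an efficient method for fitting the matrices.

# Appendix

## A Proof of the lower bound on $\mathrm{VCdim}(\mathcal S_{d,m,n})$

### A.1 Composing semidefinite computations

A nonlinear substitution usually destroys convexity. The following notion permits such a substitution on a finite set, at the price of an additive term.

**Definition A.1.** A map $P$ on a finite set $X$ is *insertable at cost $(m,n)$* if the following holds for every finite family of $(m',n')$-representable functions $f(z,v)$ and every finite set $W$ of side inputs $v$. There are a function $J:X\to\mathbb R$, common to the family, and $(m+m',n+n')$-representable functions $\hat f$ such that
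$$
\hat f(x,v)=J(x)+f(P(x),v)\qquad\text{for all }x\in X,\ v\in W.
$$

Affine maps are insertable at no cost. Applying the definition twice shows that a composition of insertable maps is insertable, and that the costs add.

**Lemma A.2.** *The following maps are insertable on any finite set.*

1. *For a circuit with $r$ multiplications, some map that approximates its outputs to any prescribed accuracy, at cost $(\mathrm O(r),\mathrm O(\sqrt r))$.*
2. *The map $x\mapsto(x,\lambda_{\max}(A(x)))$ for an affine map $A$ into $\mathbb S^n$, at cost $(2,n+1)$.*
3. *The map that recovers $z\in[R]^L$ and $\xi\in[0,\frac12]$ from $\sum_{j=1}^Lz_j(4R)^{1-j}+\xi(4R)^{1-L}$, at cost $(\mathrm O(L),\mathrm O(LR))$.*

*Proof.* Suppose that an $(m,n)$-representable function $\varphi(x,y)$, with $y\in\mathbb R^r$, satisfies (3) with minimizer $y^*(x)$ for each $x\in X$. We first show that $x\mapsto(x,y^*(x))$ is insertable at cost $(m+r,n)$.

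There are finitely many triples $(f,x,v)$. Their subgradient inequalities give one constant $\Lambda>0$ with $f(x,y,v)\ge f(x,y^*,v)-\Lambda\|y-y^*\|_\infty$ for all $y$. Put
$$
\hat f(x,v)=\inf_y\big\{(\Lambda/\gamma)\,\varphi(x,y)+f(x,y,v)\big\}.
$$
On $X\times W$, the infimum is attained at $y^*(x)$, so we can take $J(x)=(\Lambda/\gamma)\varphi(x,y^*(x))$. The function $\hat f$ is convex, nowhere $+\infty$, and finite at some point. It is therefore real-valued, and it is representable with the claimed parameters.

Part 1 now follows from Lemma 4.5. For part 2, write $\lambda=\lambda_{\max}(A(x))$ and use
$$
\varphi(x,y)=\min\{c\mid c\ge y,\ (c+y)I\succeq2A(x)\}=\lambda+|y-\lambda|.
$$

For part 3, let $\psi(x)=\sum_{l=1}^R\max\{0,x-l\}$. This is a maximum of $R+1$ affine functions, and hence the largest eigenvalue of a diagonal affine matrix. The encoded number $x$ lies in $[z_1,z_1+\frac12]$, so $z_1=2\psi(x+\frac12)-2\psi(x)$. Two uses of part 2 thus recover $z_1$. If $L=1$, then $\xi=x-z_1$. Otherwise, repeat with $4R(x-z_1)$. ∎

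### A.2 Storing a table

For $a,b\in[q]$, let $\alpha_{ab}=(a,a^2,b,b^2)$.

**Lemma A.3.** *For every table $\tau:[K]\times[q]^2\to\mathbb R$, there is an affine map $A:\mathbb R^K\times\mathbb R^4\to\mathbb S^{2q}$ with $\lambda_{\max}(A(\mathbf e_i,\alpha_{ab}))=\tau(i,a,b)$ for all $i,a,b$.*

*Proof.* By scaling $A$ and adding a multiple of the identity, we may assume that $\tau$ takes values in $[1,2]$. Let $D_{ab}$ be diagonal, with entries $(a'-a)^2$ for $a'\in[q]$ followed by $(b'-b)^2$ for $b'\in[q]$. Then $D_{ab}=D(\alpha_{ab})$ for an affine map $D$. For $Z\in[0,2]^{q\times q}$, put
$$
\hat Z=\begin{bmatrix}0&Z\\Z^\top&0\end{bmatrix},\qquad E(Z)_{ab}=\lambda_{\max}(\hat Z-9q^2D_{ab})-Z_{ab}.
$$
The compression of $\hat Z$ to the two-dimensional kernel of $D_{ab}$ has largest eigenvalue $Z_{ab}$. Hence $E(Z)_{ab}\ge0$.

For an upper bound, take a unit vector whose component orthogonal to this kernel has length $t$. Since $\|\hat Z\|_{\mathrm{op}}\le2q$, its quadratic form under $\hat Z-9q^2D_{ab}$ is at most $Z_{ab}+6qt-9q^2t^2\le Z_{ab}+1$. Hence $E(Z)_{ab}\le1$.

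Thus, the continuous map $Z\mapsto\tau(i,\cdot,\cdot)-E(Z)$ sends $[0,2]^{q\times q}$ into itself and has a fixed point $Z_i$. Take $A(u,\alpha)=\sum_iu_i\hat Z_i-9q^2D(\alpha)$. ∎

### A.3 Reading bits from one number

**Lemma A.4.** *For integers $r\ge2$ and $q\ge1$, there are an integer $k\in[q]$ with $k=\Omega(\log(2+q/r))$ and an $(\mathrm O(r),\mathrm O(q+\sqrt r))$-representable function $g:\mathbb R\times\mathbb R^r\to\mathbb R$ with the following property. For every word $\omega\in\{\pm1\}^{r\times k}$, there are $\theta_\omega,\beta_\omega\in\mathbb R$ such that*
$$
\omega_{j\nu}\big(g(\theta_\omega,\nu\mathbf e_j)-\beta_\omega-2\nu^2\big)\ge1\qquad\text{for all }j\in[r],\ \nu\in[k]. \tag{6}
$$

*Proof.* First, suppose that $q<16r$, and let $k=1$. Given $\omega$, define $z_r=3\omega_r$ and $z_j=\omega_j\sqrt{z_{j+1}+6}$ for $j=r-1,\dots,1$. By induction, $\omega_jz_j\in[\sqrt3,3]$. Put $\theta_\omega=z_1$.

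The recursion $z_{j+1}=z_j^2-6$ computes $z$ from $\theta_\omega$ with $r-1$ multiplications. By Lemma A.2(1), there is an insertable map $\theta_\omega\mapsto\tilde z(\omega)$ with $\omega_j\tilde z_j(\omega)\ge1$ for all $j$.

The function $\frac12\|z+v\|^2$ is $(\mathrm O(r),\mathrm O(\sqrt r))$-representable: arrange $z+v$ in a square matrix $U$ of order $\lceil\sqrt r\rceil$ and minimize $\frac12\operatorname{tr}G$ subject to $G\succeq U^\top U$. Inserting our map into this function gives $g$ with
$$
g(\theta_\omega,\mathbf e_j)=J(\theta_\omega)+\tfrac12\|\tilde z(\omega)\|^2+\tfrac12+\tilde z_j(\omega).
$$
The first three terms do not depend on $j$. Defining $\beta_\omega+2$ to be their sum yields (6).

Next, suppose that $q\ge16r$. Let $k=\lfloor\log_4(q/r)\rfloor$ and $R=2^k$. Fix a bijection $a\mapsto(\mathrm{bit}(a,\nu))_{\nu\in[k]}$ from $[R]$ to $\{\pm1\}^k$, and set $\mathrm{bit}(a,0)=0$. With $\Gamma=[R]\times\{0,\dots,k\}$, define
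$$
\psi(\zeta)=\max_{\zeta'\in\Gamma}\big\{4\zeta^\top\zeta'-2\|\zeta'\|^2+\mathrm{bit}(\zeta')\big\},\qquad\zeta\in\mathbb R^2.
$$
This function is $(1,R(k+1))$-representable. Distinct points of $\Gamma$ are at distance at least one, so $\psi(\zeta)=2\|\zeta\|^2+\mathrm{bit}(\zeta)$ on $\Gamma$.

Let $z_j\in[R]$ correspond to the $j$th row of $\omega$, and let $\theta_\omega$ encode $z$ as in Lemma A.2(3), with $\xi=0$. Inserting the decoding map into $\sum_j\psi(z_j,v_j)$ gives
$$
g(\theta_\omega,\nu\mathbf e_j)=J(\theta_\omega)+2\|z\|^2+2\nu^2+\omega_{j\nu},
$$
which implies (6). This uses $\mathrm O(r)$ hidden variables and size $\mathrm O(rRk)=\mathrm O(r4^k)=\mathrm O(q)$. ∎

### A.4 Proof of Theorem 4.6

Fix $r\ge2$ and $q\ge1$, take $g$ and $k$ from Lemma A.4, and let $K=\max\{r,d-2\}$. We shatter points indexed by
$$
(i,a,b,j,\nu)\in[K]\times[q]^2\times[r]\times[k].
$$
A labeling $\sigma$ of these indices assigns a word $\omega(i,a,b)\in\{\pm1\}^{r\times k}$ to each address $(i,a,b)$.

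**Storing the labels.** Fix $\sigma$. By Lemmas A.3 and A.2(2), the map $(\mathbf e_i,\alpha_{ab})\mapsto\theta_{\omega(i,a,b)}$ is insertable at cost $(2,2q+1)$. Inserting it into $g$ gives a function whose value at $(\mathbf e_i,\alpha_{ab},\nu\mathbf e_j)$ is
$$
J_\sigma(i,a,b)+g(\theta_{\omega(i,a,b)},\nu\mathbf e_j).
$$
Neither $J_\sigma(i,a,b)$ nor $\beta_{\omega(i,a,b)}$ depends on $(j,\nu)$. Apply Lemma A.3 again, to the table $-J_\sigma(i,a,b)-\beta_{\omega(i,a,b)}$, and add the resulting largest eigenvalue, which is $(1,2q)$-representable. By (6), we obtain an $(\mathrm O(r),\mathrm O(q+\sqrt r))$-representable function $f_\sigma$ with
$$
\sigma_{iabj\nu}\big(f_\sigma(\mathbf e_i,\alpha_{ab},\nu\mathbf e_j)-2\nu^2\big)\ge1. \tag{7}
$$

**Reducing the dimension of the queries.** First, suppose that $K=r$. Let $N_1=2r+1$ and $N_2=2r+2$. For $i,j\in[r]$, the Chinese remainder theorem gives an integer $l$ with $l\equiv i\pmod{N_1}$ and $l\equiv j\pmod{N_2}$. Put
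$$
\xi_{ij}=\tfrac14\Big(1+\cos\frac{2\pi l}{N_1N_2}\Big)\in[0,\tfrac12].
$$
At $4\xi_{ij}-1$, the Chebyshev polynomials of degrees $N_2$ and $N_1$ take the values $\cos(2\pi i/N_1)$ and $\cos(2\pi j/N_2)$, respectively. These values determine $i,j\in[r]$. By Lagrange interpolation, $\mathbf e_i$ and $\mathbf e_j$ are affine functions of their first $r-1$ powers. Thus, a circuit with $\mathrm O(r)$ multiplications maps $(a,b,\nu,\xi_{ij})$ exactly to $(\mathbf e_i,\alpha_{ab},\nu\mathbf e_j)$.

Encode $(a,b,\nu,\xi_{ij})$ as a single real number $x_{iabj\nu}$, as in Lemma A.2(3) with $L=3$ and $R=q$. Compose the decoding map with the approximation of the circuit from Lemma A.2(1). There are finitely many functions $f_\sigma$, all continuous. We can therefore choose the approximation so accurate that the left-hand side of (7) stays positive for all labelings and indices.

Inserting this composition into the family $\{f_\sigma\}$ gives $(\mathrm O(r),\mathrm O(q+\sqrt r))$-representable functions $\hat f_\sigma:\mathbb R\to\mathbb R$ with
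$$
\sigma_{iabj\nu}\big(\hat f_\sigma(x_{iabj\nu})-t_{iabj\nu}\big)>0,\qquad\text{where }t_{iabj\nu}=J(x_{iabj\nu})+2\nu^2.
$$
The function $J$ is common to the family, so the thresholds do not depend on $\sigma$.

If $K=d-2>r$, encode only $(a,b,\nu,\xi_{1j})$ as a real number, and supply $\mathbf e_i\in\mathbb R^{d-2}$ as a side input. The same argument gives functions $\hat f_\sigma$ on $\mathbb R^{d-1}$. In the first case, we extend the functions to $\mathbb R^{d-1}$ by ignoring the extra coordinates.

**From functions to sets.** Write $\hat f_\sigma(x)=\inf\{c_\sigma(x,y)\mid L_\sigma(x,y)\succeq0\}$, and let
$$
S_\sigma=\{(x,t)\in\mathbb R^d\mid\exists y:\ L_\sigma(x,y)\succeq0,\ t\ge c_\sigma(x,y)\}.
$$
This shadow contains $(x,t)$ if $\hat f_\sigma(x)<t$ and excludes it if $\hat f_\sigma(x)>t$. Hence the sets $S_\sigma$ shatter $Kq^2rk$ points. They have at most $C_0r$ hidden variables and size at most $C_0(q+\sqrt r)$, for an absolute constant $C_0\ge1$ that we take large enough to cover Lemma A.4 as well.

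Finally, fix $c_0>0$ with $C_0(c_0+\sqrt{c_0})\le1$, and set
$$
r=\lfloor c_0m\rfloor,\qquad q=\lfloor c_0n\rfloor. \tag{8}
$$
If $m_0$ is large enough and $m_0\le m\le n^2$, then $r\ge2$, $q\ge1$, and every $S_\sigma$ belongs to $\mathcal S_{d,m,n}$. The number of shattered points is
$$
Kq^2rk=\Omega\big((d+m)\,mn^2\log(2+n/m)\big).\qquad∎
$$
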